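\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Nr{{\mathbb N}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Pb{{\mathbf P}}
\def\Eb{{\mathbf E}}
\def\Dc{{\mathcal{D}}}
\def\Fc{{\mathcal{F}}}
\def\Gc{{\mathcal{G}}}
\def\Mc{{\mathcal{M}}}
\def\Qc{{\mathcal{Q}}}
\def\one{{\rm \bf 1}}
\def\ep{\varepsilon}

\begin{document}
\title{Which Risk Measures Satisfy a Law of Large Numbers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex risk measure on an Orlicz space can be recovered from samples if and only if it has the Fatou property. Law invariance is not assumed, and the estimators can be chosen to be convex risk measures themselves. A prescribed accuracy can be guaranteed by a stopping rule if and only if the risk measure has the Lebesgue property. It can be guaranteed by a fixed sample size if and only if the risk measure is, in addition, approximately law invariant on the cells of a finite partition.
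\end{abstract}

\maketitle

\section{Introduction and Notation}

We work on $\Omega=[0,1]$ with Lebesgue measure $\Pr$; every standard atomless probability space is isomorphic to this one. A {\it position} is a real valued Borel function on $\Omega$, positive values being losses. A {\it scenario} is a probability density. The letters $\Phi,\Psi$ denote conjugate Young functions. These are finite, even and convex, they vanish only at $0$, and their quotient by $x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. No $\Delta_2$ condition is imposed. The Orlicz spaces $L^\Phi,L^\Psi$ carry their Luxemburg norms, see \cite{RR}. We also admit $\Phi(x)=|x|$, whose conjugate is $0$ on $[-1,1]$ and $\infty$ elsewhere. All statements about $L^\Psi$ therefore include $L^\infty$.

A {\it risk measure} is a convex increasing function $\rho\colon L^\Psi\to\Rr$ with $\rho(\xi+c)=\rho(\xi)+c$ for constants $c$. It is {\it coherent} if it is positively homogeneous, and {\it law invariant} if $\rho(\xi)$ depends only on the law of $\xi$. Every risk measure is norm continuous \cite{RS}. Consider all sequences with
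\begin{equation}\label{dom}
\xi_n\to\xi\ \text{ a.e.},\qquad |\xi_n|\le u\ \text{ for some }u\in L^\Psi .
\end{equation}
If \eqref{dom} always implies $\rho(\xi)\le\liminf\rho(\xi_n)$, then $\rho$ has the {\it Fatou property}. If it always implies $\rho(\xi)=\lim\rho(\xi_n)$, then $\rho$ has the {\it Lebesgue property}.

Delbaen \cite{D21} asks whether a risk measure can be given a meaning on samples in such a way that the sample values converge to the true risk. The known general answers concern law invariant $\rho$, evaluated at the sample distribution. Almost sure convergence was proved for linear functions of order statistics by van Zwet \cite{vZ}, on $L^p$ by Shapiro \cite{Sh}, and on Orlicz hearts by Kr\"atschmer, Schied and Z\"ahle \cite{KSZ}. On the whole of $L^\Psi$ it was proved in \cite{D21} under Ando's compactness condition, and by Gao and Xanthos \cite{GX} under the Lebesgue property. For bounded positions and law invariant coherent $\rho$, Kania \cite{K} shows that the Lebesgue property is equivalent to uniform estimability. Here we answer Delbaen's question for all risk measures on $L^\Psi$, by necessary and sufficient conditions.

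Without law invariance the values of $\xi$ alone do not determine $\rho(\xi)$, so the states have to be recorded too, as in a Monte Carlo computation. Let $\omega_1,\omega_2,\dots$ be independent with law $\Pr$. They live on an auxiliary probability space, where we write $\Pb$ and $\Eb$. The {\it sample} of size $N$ consists of the pairs $(\omega_i,\xi(\omega_i))$, $i\le N$.

In the negative results we allow much more. A {\it procedure} $T$ assigns to each position $\xi$ under consideration a real random variable $T(\xi)$ on an auxiliary probability space. We require only this: for each $\xi$ and almost every outcome $s$, there is a finite set $F\subset\Omega$ such that $T(\eta)(s)=T(\xi)(s)$ whenever $\eta=\xi$ on $F$. Every algorithm that inspects finitely many states is a procedure, whether the states are chosen deterministically, randomly or adaptively. We say that $\rho$ {\it satisfies a law of large numbers} if there are procedures $T_N$ such that $T_N(\xi)\to\rho(\xi)$ in probability for every position $\xi$ in its domain.

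Our results show that three familiar axioms correspond to three forms of this law.
\begin{itemize}
\item A law of large numbers holds if and only if $\rho$ has the Fatou property. In that case independent sampling suffices, convergence is almost sure, and the estimators are convex risk estimators, coherent if $\rho$ is (Theorem \ref{main}).
\item On dominated sets of positions, one can stop with a guaranteed accuracy if and only if $\rho$ has the Lebesgue property (Theorem \ref{stop}).
\item The sample size can be fixed in advance if and only if $\rho$ is moreover approximately law invariant on the cells of a finite partition (Theorem \ref{unif}). Up to polynomial bounds, the size needed is given by the logarithm of the number of scenarios whose laws determine $\rho$, and by the precision to which these laws must be known (Theorem \ref{size}).
\end{itemize}
Finally, for law invariant $\rho$ we construct convex estimators that use the values only and converge for {\it every} integrable position (Theorem \ref{li}).

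Several ideas are borrowed. Topological obstructions to estimation go back to Le Cam and Schwartz \cite{LS} and to Dembo and Peres \cite{DP}. Our category argument is also reminiscent of Christensen's work on finitely additive measures \cite{Chr}. The requirement that an estimator be a risk measure on $\Rr^N$ comes from \cite{ACJP}. The model for Theorem \ref{unif} is a theorem of Blais and Yoshida \cite{BY} on testing properties of Boolean functions.

We shall use three standard facts. First, every scenario $h$ satisfies
\begin{equation}\label{norm}
\Vert h\Vert_\Phi\le\sup\{\Er[h\zeta]\mid \zeta\in L^\infty,\ \Vert\zeta\Vert_\Psi\le1\}.
\end{equation}
Second, for $\xi\in L^\Psi$ and $m>0$, Young's inequality gives
\begin{equation}\label{young}
\Er|g\xi|\le m\,e_\xi\big(\Er[\Phi(g/m)]\big),\qquad\text{where}\quad e_\xi(\delta)=\inf_{a>0}\big(a\delta+a\Er[\Psi(\xi/a)]\big).
\end{equation}
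By dominated convergence $a\Er[\Psi(\xi/a)]\to0$ as $a\to\infty$. Hence $e_\xi(\delta)\to0$ as $\delta\to0$. This use of Young's inequality follows \cite{D21}. Third, Chung's uniform strong law \cite{Chung} states that for each $\delta>0$
$$
\Pb\Big[\sup_{N\ge n}\Big|\frac1N\sum_{i\le N}\xi(\omega_i)-\Er[\xi]\Big|>\delta\Big]\longrightarrow0\qquad(n\to\infty),
$$
uniformly for $\xi$ in a uniformly integrable set. Bounded subsets of $L^\Psi$ are such sets.

\section{Main Result}

We begin with necessity. The first lemma holds for any real functional $\rho$ on any set of positions.

\begin{lemma}\label{baire}
Let $(\xi_z)$ be a family of positions indexed by a nonempty compact metric space, such that $z\mapsto\xi_z(\omega)$ is locally constant for every $\omega$. If $\rho$ satisfies a law of large numbers, then $z\mapsto\rho(\xi_z)$ has a point of continuity.
\end{lemma}
{\bf Proof. } Let $z_n\to z$. On any finite set of states $\xi_{z_n}$ eventually agrees with $\xi_z$. So almost surely $T_N(\xi_{z_n})=T_N(\xi_z)$ for large $n$. It follows that $z\mapsto\Eb[\arctan T_N(\xi_z)]$ is continuous. As $N\to\infty$ these functions converge pointwise to $\arctan\rho(\xi_z)$. By Baire's theorem the limit has a point of continuity.\qed

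\medskip
Given a sequence as in \eqref{dom}, we may change all functions on a null set so that the convergence and the bound hold everywhere. For $\gamma>0$ the sets $A_n=\{\sup_{j\ge n}|\xi_j-\xi|>\gamma\}$ then decrease to the empty set. With $v=2u$ we have
\begin{equation}\label{egorov}
\xi-v\one_{A_n}-\gamma\le\xi_n\le\xi+v\one_{A_n}+\gamma .
\end{equation}

\begin{prop}\label{nec}
A risk measure that satisfies a law of large numbers has the Fatou property.
\end{prop}
{\bf Proof. } Otherwise there are $\gamma>0$ and a sequence as in \eqref{dom} with $\rho(\xi_n)\le\rho(\xi)-4\gamma$ for all $n$. By \eqref{egorov},
\begin{equation}\label{drop}
\rho(\xi-v\one_{A_n})\le\rho(\xi)-3\gamma\qquad\text{for all }n.
\end{equation}
The sets $B_k=A_k\setminus A_{k+1}$ are disjoint, and $A_n=\bigcup_{k\ge n}B_k$. Since $\rho$ is finite and convex, the Hahn--Banach theorem gives a linear functional $\ell$ on $L^\Psi$ with $\rho(\xi+\eta)\ge\rho(\xi)+\ell(\eta)$ for all $\eta$. It is positive because $\rho$ is increasing. Hence $\sum_k\ell(v\one_{B_k})\le\ell(v)<\infty$, and we can choose $k_0$ with $\sum_{k\ge k_0}\ell(v\one_{B_k})\le\gamma$.

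The subsets $I$ of $\{k_0,k_0+1,\dots\}$ form a Cantor set. Put
$$
\xi_I=\xi-v\sum_{k\in I}\one_{B_k}.
$$
For each $\omega$ the value $\xi_I(\omega)$ depends on at most one coordinate of $I$, so Lemma \ref{baire} applies. If $I$ is finite, the choice of $k_0$ gives $\rho(\xi_I)\ge\rho(\xi)-\gamma$. If $I$ is cofinite, then $\xi_I\le\xi-v\one_{A_n}$ for some $n$, and \eqref{drop} gives $\rho(\xi_I)\le\rho(\xi)-3\gamma$. Both kinds of sets are dense. So $I\mapsto\rho(\xi_I)$ is nowhere continuous, a contradiction.\qed

\medskip
For the converse we need countably many scenarios that describe $\rho$. The next lemma is only a tool, and we claim no originality for it. Scenario representations are known on $L^\infty$ \cite{D02} and when $\Phi$ or $\Psi$ satisfies the $\Delta_2$ condition \cite{GLX}. For functionals that may take the value $+\infty$ they can fail \cite{GLX}, so we include a proof for our finite $\rho$.

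\begin{lemma}\label{scen}
If $\rho$ has the Fatou property, there are scenarios $h_j\in L^\Phi$ and numbers $\alpha_j$ such that $\rho(\xi)=\sup_{j\ge1}(\Er[h_j\xi]-\alpha_j)$ on $L^\Psi$. If $\rho$ is coherent we can take $\alpha_j=0$.
\end{lemma}
{\bf Proof. } Let $K_m$ be the set of scenarios with $\Er[\Phi(h/m)]\le1$. Give it the metric
$$
d(h,h')=\Er|\Phi(h/m)-\Phi(h'/m)|.
$$
It is separable, being isometric to a subset of $L^1$. As $\Phi$ is superadditive on $\Rr_+$, we have $\Er[\Phi((h-h')/m)]\le d(h,h')$. By \eqref{young}, each map $h\mapsto\Er[h\eta]$ with $\eta\in L^\Psi$ is continuous on $K_m$.

Put $\alpha(h)=\sup_{\eta\in L^\Psi}(\Er[h\eta]-\rho(\eta))$. For coherent $\rho$ this is $0$ or $\infty$. We claim that $\rho(\xi)=\sup_h(\Er[h\xi]-\alpha(h))$, where $h$ runs over the scenarios in $L^\Phi$. The lemma then follows by choosing a countable dense subset of each set $\{(h,\alpha(h))\mid h\in K_m,\ \alpha(h)<\infty\}$, $m\in\Nr$.

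Replacing $\rho$ by $\rho(\xi+\cdot)-\rho(\xi)$, we may suppose $\xi=0$ and $\rho(0)=0$. Given $0<\ep\le1$ we must find $h$ with $\alpha(h)\le\ep$. Choose $r>0$ such that $\rho\le1$ on the ball of radius $r$, and let $m=2/r$. For $1\le u\in L^\Psi$ consider the closed set
$$
H_u=\{h\in K_m\mid \Er[h\eta]\le\rho(\eta)+\ep\text{ for all }\eta\in uL^\infty\}.
$$
The convex function $\zeta\mapsto\rho(u\zeta)$ has the Fatou property on $L^\infty$, so it is weak$^*$ lower semicontinuous \cite{D02,FS}. Hence there is $g\in L^1$ with $\Er[g\zeta]\le\rho(u\zeta)+\ep$ for all bounded $\zeta$. Testing with $\zeta\le0$ and with multiples of $1/u$ shows that $h=g/u$ is a scenario. By \eqref{norm} it lies in $K_m$. Thus $H_u$ is not empty.

Given $u_1,u_2,\dots$, let $u=1+\sum_n2^{-n}u_n/\Vert u_n\Vert_\Psi$. Then $H_u\subset\bigcap_nH_{u_n}$, so countable intersections are not empty. Since $K_m$ is a Lindel\"of space, some $h$ lies in all the $H_u$. This $h$ satisfies $\alpha(h)\le\ep$.\qed

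\medskip
Let $\Fc_k$ be generated by the dyadic intervals of length $2^{-k}$. We now replace the scenarios by step functions, finitely many at a time. The error made for each scenario is not small in norm, and the scenarios need not be bounded in $L^\Phi$. The following proposition shows that neither fact does any harm.

\begin{prop}\label{sieve}
If $\rho$ has the Fatou property, there are integers $k(n)$ such that the risk measures
$$
\rho_n(\xi)=\max_{j\le n}\big(\Er[h_{j,n}\xi]-\alpha_j\big),\qquad h_{j,n}=\Er[h_j\mid\Fc_{k(n)}],
$$
converge to $\rho(\xi)$ for every $\xi\in L^\Psi$.
\end{prop}
{\bf Proof. } Let $m_j=\Vert h_j\Vert_\Phi$. By Jensen's inequality,
$$
\Phi\Big(\frac{h_j-\Er[h_j\mid\Fc_k]}{2m_j}\Big)\le\frac12\Phi(h_j/m_j)+\frac12\Er[\Phi(h_j/m_j)\mid\Fc_k].
$$
The right side is uniformly integrable in $k$, and the left side tends to $0$ a.e. So we can choose $k(n)$ such that $\Er[\Phi((h_j-h_{j,n})/2m_j)]\le1/n$ for all $j\le n$.

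Fix $\xi$. By \eqref{young},
\begin{equation}\label{err}
|\Er[h_{j,n}\xi]-\Er[h_j\xi]|\le2m_j\,e_\xi(1/n)\qquad(j\le n).
\end{equation}
Keeping $j$ fixed gives $\liminf\rho_n(\xi)\ge\rho(\xi)$. For the other inequality choose $r>0$ such that $\rho(\xi+\zeta)\le\rho(\xi)+1$ when $\Vert\zeta\Vert_\Psi\le r$. Taking the supremum over these $\zeta$ and using \eqref{norm}, we get the second of the two bounds
$$
\Er[h_j\xi]-\alpha_j\le\rho(\xi),\qquad \Er[h_j\xi]-\alpha_j\le\rho(\xi)+1-rm_j .
$$
Let $\theta_n=2e_\xi(1/n)/r$, which tends to $0$. When $\theta_n\le1$ we average the two bounds with weights $1-\theta_n$ and $\theta_n$. This gives
$$
\Er[h_j\xi]-\alpha_j\le\rho(\xi)+\theta_n-2m_j\,e_\xi(1/n).
$$
The last term cancels the error in \eqref{err}. Hence $\rho_n(\xi)\le\rho(\xi)+\theta_n$.\qed

\begin{theo}\label{main}
For a risk measure $\rho$ on $L^\Psi$ the following are equivalent.
\begin{enumerate}
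\item $\rho$ satisfies a law of large numbers.
\item $\rho$ has the Fatou property.
\item There are Borel functions $R_N\colon\Omega^N\times\Rr^N\to\Rr$ such that for every $\xi\in L^\Psi$
$$
R_N\big(\omega_1,\dots,\omega_N;\xi(\omega_1),\dots,\xi(\omega_N)\big)\longrightarrow\rho(\xi)\qquad\text{almost surely}.
$$
For fixed states, $R_N$ is a risk measure on $\Rr^N$, and it is coherent if $\rho$ is.
\end{enumerate}
\end{theo}
{\bf Proof. } Clearly (3) implies (1), and (1) implies (2) by Proposition \ref{nec}. Assume (2), and take $\rho_n$ from Proposition \ref{sieve}.

For a dyadic interval $I$ let $a_I=\Er[\xi\mid I]$. Let $a_{I,N}$ be the average of the values $\xi(\omega_i)$, $i\le N$, with $\omega_i\in I$. If there are none, use the average of all $N$ values. Apply Chung's law to $\one_I$ and to the functions $\xi\one_I$. We obtain $N_1<N_2<\cdots$ such that
$$
\Pb\Big[\sup_{N\ge N_n}\ \max_{\Pr[I]=2^{-k(n)}}|a_{I,N}-a_I|>\frac1n\Big]\le2^{-n}\qquad\text{whenever }\Vert\xi\Vert_\Psi\le n .
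$$
For $N_n\le N<N_{n+1}$ define
$$
R_N=\rho_n\Big(\sum_{\Pr[I]=2^{-k(n)}}a_{I,N}\one_I\Big).
$$
For $N<N_1$ use the sample mean. The step function in this formula depends linearly and increasingly on the observed values, and it reproduces constants. So $R_N$ is a risk measure on $\Rr^N$, coherent if $\rho$ is.

Since $\rho_n(\xi)=\rho_n(\sum a_I\one_I)$, we have $|R_N-\rho_n(\xi)|\le\max_I|a_{I,N}-a_I|$. By the Borel--Cantelli lemma this tends to $0$ almost surely. Finally $\rho_n(\xi)\to\rho(\xi)$.\qed

\begin{rem}
The coherent risk measure $\lim_{t\downarrow0}\operatorname{ess\,sup}_{[0,t]}\xi$ on $L^\infty$ lacks the Fatou property. If $\Psi$ is finite and fails the $\Delta_2$ condition, so does the law invariant coherent risk measure
$$
\Er[\xi]+\inf\{a>0\mid\Er[\Psi(\xi^+/a)]<\infty\}
$$
on $L^\Psi$. No sampling method can recover either of them.
\end{rem}

\begin{rem}
Convexity is essential. The upper median $\inf\{x\mid\Pr[\xi\le x]>1/2\}$ lacks the Fatou property. It is nevertheless the almost sure limit of the sample quantiles of order $1/2+N^{-1/4}$.
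\end{rem}

\begin{rem}\label{cells}
The theorem does not extend from Orlicz spaces to all Banach function spaces. Let $C_j=(2^{-j},2^{1-j}]$, $j\ge1$, and consider $\rho(\xi)=\sup_j\Er[\xi\mid C_j]$ on the space where $\sup_j\Er[\,|\xi|\mid C_j]<\infty$. It is coherent and has the Fatou property. Split each $C_j$ into sets $C_{j,1},C_{j,2},\dots$ of positive measure. For $z$ in the compact space $(\Nr\cup\{\infty\})^\Nr$ put
$$
\xi_z=1-\sum_{j\colon z_j<\infty}\frac{\Pr[C_j]}{\Pr[C_{j,z_j}]}\one_{C_{j,z_j}} .
$$
Then $\rho(\xi_z)=0$ if all $z_j$ are finite, and $\rho(\xi_z)=1$ otherwise. Both cases occur on dense sets. By Lemma \ref{baire} there is no law of large numbers.
\end{rem}

\section{A Law of Large Numbers with an Error Bound}

Theorem \ref{main} does not say when the sample is large enough. We now determine when the data can tell us. In that case there is also a simpler estimator. Arrange the states as $\omega_{(1)}\le\dots\le\omega_{(N)}$, and let $J_N\xi$ be the step function equal to $\xi(\omega_{(i)})$ on $((i-1)/N,i/N]$. Its law is the sample distribution $\mu_N$ of the values. So for law invariant $\rho$, the number $\rho(J_N\xi)$ is the estimator $\rho(\mu_N)$ of \cite{D21}. The following lemma is essentially due to van Zwet \cite{vZ}.

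\begin{lemma}\label{transport}
For $\xi\in L^1$ we have $\Vert J_N\xi-\xi\Vert_1\to0$ almost surely.
\end{lemma}
{\bf Proof. } For continuous $g$, the Glivenko--Cantelli theorem shows that $J_Ng\to g$ uniformly. Moreover $\Vert J_N\xi-J_Ng\Vert_1=\frac1N\sum_{i\le N}|\xi-g|(\omega_i)\to\Vert\xi-g\Vert_1$. Now let $g$ run through a sequence converging to $\xi$ in $L^1$.\qed

\begin{prop}\label{plug}
If $\rho$ has the Lebesgue property, then $\rho(J_N\xi)\to\rho(\xi)$ almost surely for every $\xi\in L^\Psi$.
\end{prop}
{\bf Proof. } Choose $a$ with $\Psi(\xi/a)\in L^1$. By Lemma \ref{transport}, almost surely $J_N\xi\to\xi$ and $\Psi(J_N\xi/a)\to\Psi(\xi/a)$ in $L^1$. Every subsequence therefore has a further subsequence along which $J_N\xi\to\xi$ a.e.\ and $\sup_N\Psi(J_N\xi/a)$ is integrable. Along it \eqref{dom} holds, so $\rho(J_N\xi)\to\rho(\xi)$.\qed

\medskip
This removes law invariance from \cite[Theorem 3]{D21}. We also need uniform continuity. For $|\xi|,|\eta|\le u$ and $0<t<1$, write $\eta=(1-t)\xi+t(\xi+(\eta-\xi)/t)$, and similarly with $\xi$ and $\eta$ exchanged. Convexity and monotonicity give
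\begin{equation}\label{conv}
|\rho(\eta)-\rho(\xi)|\le t\Big(\rho\big(u+|\eta-\xi|/t\big)-\rho(-u)\Big).
\end{equation}

\begin{lemma}\label{uc}
Let $\rho$ have the Lebesgue property, and let $0\le u\in L^\Psi$ and $\ep>0$. There is $\theta>0$ such that $|\rho(\eta)-\rho(\xi)|\le\ep$ whenever $|\xi|,|\eta|\le u$ and $\Pr[|\eta-\xi|>\theta]\le\theta$.
\end{lemma}
{\bf Proof. } Choose $t$ with $t(\rho(u)+1-\rho(-u))\le\ep$. For small $\theta$ we have $\rho(u+\zeta/t)\le\rho(u)+1$ for all $0\le\zeta\le2u$ with $\Pr[\zeta>\theta]\le\theta$. Otherwise a subsequence of counterexamples would tend to $0$ a.e.\ and contradict the Lebesgue property. Now apply \eqref{conv}.\qed

\begin{theo}\label{stop}
For a risk measure $\rho$ on $L^\Psi$ the following are equivalent.
\begin{enumerate}
\item For all $0\le u\in L^\Psi$ and $\ep>0$ there is a procedure $T$ such that
$$
\Pb[|T(\xi)-\rho(\xi)|>\ep]\le1/3\qquad\text{whenever }|\xi|\le u.
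$$
\item $\rho$ has the Lebesgue property.
\item Statement {\rm (1)} holds with any $\delta>0$ in place of $1/3$, for a procedure that reads the independent sample up to an almost surely finite stopping time.
\end{enumerate}
\end{theo}
{\bf Proof. } Clearly (3) implies (1). Assume (1), take a sequence as in \eqref{dom}, and use the notation of \eqref{egorov}. Let $T$ be the procedure for the bound $3u$. Let $\eta_n=\xi\pm v\one_{A_n}$, with either choice of sign. As $A_n\downarrow\emptyset$, we have $\Pb[T(\eta_n)=T(\xi)]\to1$. For large $n$ this event meets both
$$
\{|T(\xi)-\rho(\xi)|\le\ep\}\qquad\text{and}\qquad\{|T(\eta_n)-\rho(\eta_n)|\le\ep\}
$$
in a common point. So $|\rho(\eta_n)-\rho(\xi)|\le2\ep$. By \eqref{egorov}, $\limsup|\rho(\xi_n)-\rho(\xi)|\le2\ep+\gamma$. This proves (2).

Assume (2) and take $\theta$ from Lemma \ref{uc}. Put
$$
\zeta_n=(J_n\xi\wedge u)\vee(-u),\qquad p_n=\Pr[|\zeta_n-\xi|>\theta].
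$$
Let $\hat p_n$ be the proportion of indices $n<i\le2n$ with $|\zeta_n(\omega_i)-\xi(\omega_i)|>\theta$. It can be computed from the first $2n$ observations. Hoeffding's inequality, conditionally on the first $n$, gives
$$
\Pb[|\hat p_n-p_n|>\theta/4]\le2e^{-n\theta^2/8}.
$$
Choose $n_0$ such that these bounds, summed over $n\ge n_0$, are at most $\delta$. Stop at the first $n\ge n_0$ with $\hat p_n\le\theta/2$, and return $\rho(\zeta_n)$.

By Lemma \ref{transport}, $p_n\to0$ almost surely. With the Borel--Cantelli lemma this shows that the rule stops almost surely. Outside an event of probability at most $\delta$ we have $p_n\le\theta$ when it stops. The error is then at most $\ep$.\qed

\begin{rem}
For a coherent $\rho$ given by scenarios, the Lebesgue property is equivalent to relative $\sigma(L^\Phi,L^\Psi)$ compactness of the scenario set \cite{Ow}. This is the compactness that Ando's criterion \cite{Ando} describes. So the hypothesis of \cite[Theorem 3]{D21} is not needed for a law of large numbers, but it is exactly what is needed for an error bound.
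\end{rem}

\begin{rem}
Proposition \ref{plug} fails under the Fatou property alone. Restrict the risk measure of Remark \ref{cells} to $L^\infty$, and let $\xi$ be the indicator of the union of the left halves of the $C_j$. Then $\rho(\xi)=1/2$. The density of $\omega_{(1)}$ is decreasing, so $\xi(\omega_{(1)})=1$ with probability at least $1/2$. On that event $\rho(J_N\xi)=1$.
\end{rem}

\section{A Uniform Law of Large Numbers}

We now ask for a sample size that is fixed in advance. We normalise $\rho(0)=0$. Say that $\rho$ is {\it estimable to within $\ep$ from $N$ observations} on a set of positions if there is a Borel function $R$ of the sample of size $N$ such that $\Pb[|R-\rho(\xi)|>\ep]\le1/3$ for all $\xi$ in that set.

For a finite nonempty set $\Qc$ of scenarios, each bounded by $2$, put
$$
d_\Qc(\xi,\eta)=\max_{h\in\Qc}\ \sup_{t\in\Rr}\big|\Er[h(\one_{\{\xi>t\}}-\one_{\{\eta>t\}})]\big| .
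$$
This is the largest Kolmogorov distance between the laws of $\xi$ and $\eta$ under these scenarios. Say that $\Qc$ {\it determines $\rho$ to within $\ep$ with tolerance $\tau$} if $d_\Qc(\xi,\eta)\le\tau$ implies $|\rho(\xi)-\rho(\eta)|\le\ep$, for positions with values in $[0,1]$. This is an approximate form of the scenario based risk measures of Wang and Ziegel \cite{WZ}.

\begin{theo}\label{size}
Let $m\ge1$ be an integer, and consider the positions with values in $[0,1]$.
\begin{enumerate}
\item If $\Qc$ determines $\rho$ to within $1/m$ with tolerance $\tau$, then $\rho$ is estimable to within $2/m$ from any number $N\ge18\tau^{-2}\log(6m|\Qc|)$ of observations.
\item If $\rho$ is estimable to within $1/m$ from $N$ observations, then there is a set $\Qc$ with
$$
\log|\Qc|\le288N^3m^2\log(m+1)
$$
that determines $\rho$ to within $4/m$ with tolerance $1/(25Nm)$.
\end{enumerate}
\end{theo}
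{\bf Proof. } Let $V=\{0,1/m,\dots,1\}$. Rounding positions up to $V$ increases $\rho$ by an amount between $0$ and $1/m$, and it does not increase $d_\Qc$. So we may restrict to $V$-valued positions, provided we obtain the accuracies $1/m$ in (1) and $3/m$ in (2).

(1) Estimate the $m|\Qc|$ numbers $\Er[h\one_{\{\xi>t\}}]$, with $h\in\Qc$ and $t\in V\setminus\{1\}$, by their sample means. By Hoeffding's inequality all errors are at most $\tau/3$, except with probability at most $2m|\Qc|e^{-N\tau^2/18}\le1/3$. Fix a sequence that is dense in measure among the $V$-valued positions. Return $\rho(\eta)$ for the first $\eta$ in it whose corresponding numbers are all within $\tau/2$ of the estimates, and return $0$ if there is none. Outside the exceptional event such an $\eta$ exists, and $d_\Qc(\xi,\eta)\le\tau$.

(2) Let $R$ be the estimator. Take $i\le N$, $c\in V$ and $V$-valued $\xi,\eta$. Let $f(\omega,v)$ be the probability that $R>c$ in the following experiment. The $i$-th observation is $(\omega,v)$. The other states are independent with law $\Pr$. The values before place $i$ are read from $\eta$, and those after it from $\xi$. Let $\Gc$ be the set of all functions $f(\cdot,v)\colon\Omega\to[0,1]$ obtained in this way, as $i,c,\xi,\eta$ and $v\in V$ vary.

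We first bound the size of $\Gc$ in $L^1$. Put $\sigma=1/(12Nm)$ and $L=2/\sigma^2=288N^2m^2$. Draw $L$ independent copies of the other $N-1$ states. For $g\in\Gc$, let $\hat g(\omega)$ be the proportion of these copies for which $R>c$ in the experiment defining $g(\omega)$. Then $\Eb\Vert\hat g-g\Vert_2^2\le1/(4L)$. Hence $\Vert\hat g-g\Vert_1\le\sigma/2$ with probability at least $1/2$.

Once the states are drawn, $\hat g$ is determined by $i$, $c$, $v$ and the values at these states. It therefore belongs to a list of at most
$$
K=N(m+1)^{(N-1)L+2}
$$
functions, and the list does not depend on $g$. Suppose $g_1,\dots,g_s\in\Gc$ have mutual $L^1$ distances greater than $\sigma$. For some draw, at least $s/2$ of them are within $\sigma/2$ of members of the list. These members are distinct, so $s\le2K$. A maximal family of this kind is thus a $\sigma$-net of $\Gc$ with at most $2K$ elements.

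Let $\Qc$ consist of the constant $1$ and the scenarios $1+H-\Er[H]$, with $H$ in the net. Then $|\Qc|\le3K\le(m+1)^{NL}$, which is the required bound. For $H$ in the net and every $t$ we have
\begin{equation}\label{net}
\big|\Er[H(\one_{\{\eta>t\}}-\one_{\{\xi>t\}})]\big|\le2d_\Qc(\xi,\eta).
\end{equation}

Now suppose $\rho(\eta)>\rho(\xi)+3/m$. Choose $c\in V$ with $\rho(\xi)+1/m\le c<\rho(\eta)-1/m$. Let $p_i$ be the probability that $R>c$ when the first $i$ values are read from $\eta$ and the rest from $\xi$. Then $p_0\le1/3$ and $p_N\ge2/3$. So for some $i$, with the corresponding $f$,
$$
\frac1{3N}\le p_i-p_{i-1}=\sum_{l=0}^{m-1}\Er\Big[\Big(f\big(\cdot,\tfrac{l+1}m\big)-f\big(\cdot,\tfrac lm\big)\Big)\big(\one_{\{\eta>l/m\}}-\one_{\{\xi>l/m\}}\big)\Big].
$$
The right side is a sum of $2m$ terms $\pm\Er[g(\one_{\{\eta>t\}}-\one_{\{\xi>t\}})]$ with $g\in\Gc$. One of them is at least $2\sigma$. Replacing $g$ by a nearest $H$ in the net loses at most $\sigma$. By \eqref{net}, $d_\Qc(\xi,\eta)\ge\sigma/2>1/(25Nm)$. This proves (2).\qed

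\begin{rem}
The counting argument is that of Benedek and Itai \cite{BI}. The reduction to statistics of a single observation is in the spirit of \cite{FG}. The corresponding step in \cite[Lemma 3]{BY} uses a regularity lemma and gives a number of test sets that is doubly exponential in $N$. We do not know the best exponents in (2).
\end{rem}

\begin{theo}\label{unif}
For a risk measure $\rho$ on $L^\Psi$ the following are equivalent.
\begin{enumerate}
\item For all $0\le u\in L^\Psi$ and $\ep>0$ there is $N$ such that $\rho$ is estimable to within $\ep$ from $N$ observations on $\{|\xi|\le u\}$.
\item $\rho$ has the Lebesgue property, and for all $M,\ep>0$ there is a finite partition of $\Omega$ with the following property. If $|\xi|,|\eta|\le M$, and $\xi,\eta$ have the same distribution on each cell, then $|\rho(\xi)-\rho(\eta)|\le\ep$.
\item For every $0\le u\in L^\Psi$ we have $\rho(J_N\xi)\to\rho(\xi)$ in probability, uniformly on $\{|\xi|\le u\}$.
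\end{enumerate}
\end{theo}
{\bf Proof. } Clearly (3) implies (1). Assume (1). Theorem \ref{stop} gives the Lebesgue property. Apply Theorem \ref{size}(2) to the risk measure $\xi\mapsto\rho(2M\xi)/2M$ and translate by $-M$. We obtain $\Qc$ and $\tau>0$ such that $|\xi|,|\eta|\le M$ and $d_\Qc(\xi,\eta)\le\tau$ imply $|\rho(\xi)-\rho(\eta)|\le\ep$. Choose $k$ with $\Vert h-\Er[h\mid\Fc_k]\Vert_1\le\tau$ for all $h\in\Qc$. Positions with the same distribution on each interval of $\Fc_k$ then satisfy $d_\Qc(\xi,\eta)\le\tau$. This proves (2).

Assume (2), and fix $u$ and $\ep$. Choose $t$ with $t(\rho(u)+1-\rho(-u))<\ep$. Then choose $M$ such that $w=u+(u-M)^+/t$ satisfies $\rho(w)\le\rho(u)+1$. For $|\xi|\le u$ let $\xi'$ be its truncation to $[-M,M]$. By \eqref{conv},
$$
|\rho(\xi)-\rho(\xi')|\le\ep,\qquad|\rho(J_N\xi)-\rho(J_N\xi')|\le t\big(\rho(J_Nw)-\rho(-J_Nu)\big).
$$
The last bound does not involve $\xi$. By Proposition \ref{plug} it converges almost surely to a number less than $\ep$. So we may suppose $|\xi|\le M$. Rounding commutes with $J_N$, so at the cost of a further $\ep$ we may suppose that $\xi$ takes its values in a fixed finite set $V\subset[-M,M]$.

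Take the partition from (2). For a cell $C$ and $v\in V$,
$$
\Big|\Pr[C\cap\{J_N\xi=v\}]-\frac1N\sum_{i\le N}\one_{C\cap\{\xi=v\}}(\omega_i)\Big|\le\Vert\one_C-J_N\one_C\Vert_1 .
$$
Indeed, the two terms on the left are the integrals of $\one_C$ and $J_N\one_C$ over $\{J_N\xi=v\}$. Put
$$
\Delta=\sum_{C,v}\big|\Pr[C\cap\{J_N\xi=v\}]-\Pr[C\cap\{\xi=v\}]\big|.
$$
Then $\Eb\Delta\le|V|\sum_C\big(\Eb\Vert\one_C-J_N\one_C\Vert_1+N^{-1/2}\big)$. This bound is independent of $\xi$, and it tends to $0$ by Lemma \ref{transport}.

By changing $J_N\xi$ on a set of measure at most $\Delta$, we obtain a $V$-valued $\eta$ with the same distribution as $\xi$ on each cell. So $|\rho(\eta)-\rho(\xi)|\le\ep$. Lemma \ref{uc} gives $|\rho(\eta)-\rho(J_N\xi)|\le\ep$ as soon as $\Delta$ is below a threshold that does not depend on $\xi$. This proves (3).\qed

\begin{rem}
Some form of law invariance is thus forced by the existence of a uniform law of large numbers. It does not follow from the Lebesgue property. Identify $\Omega$ with $[0,1]^2$, with coordinates $(x,y)$, and let $\rho$ be given by the scenarios $h\le2$ with $\Er[h\mid x]=1$. This is an averaged conditional tail expectation, and it has the Lebesgue property. Let $\xi_n$ and $\eta_n$ be the $n$-th binary digits of $x$ and $y$. Then $\rho(\xi_n)=1/2$ and $\rho(\eta_n)=1$, while $d_\Qc(\xi_n,\eta_n)\to0$ for every finite $\Qc$. So this risk measure admits a stopping rule, but no fixed size of independent sample.
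\end{rem}

\section{The case of Law Invariant Risk Measures}

For law invariant risk measures the states can be ignored, and no Orlicz space needs to be specified. Let $\rho$ be a law invariant risk measure on $L^\infty$ with $\rho(0)=0$. Let $\Dc$ be the set of bounded increasing scenarios, and put $\alpha(h)=\sup_{\eta\in L^\infty}(\Er[h\eta]-\rho(\eta))$. Then $\alpha\ge0$ and $\alpha(1)=0$. For an integrable law $\mu$ with quantile function $q$ define
$$
\rho_k(\mu)=\sup\Big\{\int_0^1qh-\alpha(h)\ \Big|\ h\in\Dc,\ h\le k\Big\},\qquad\bar\rho(\mu)=\sup_{k\ge1}\rho_k(\mu)\in(-\infty,\infty].
$$
The functional $\bar\rho$ is the lower semicontinuous law invariant extension of $\rho$ to $L^1$ \cite{JST,FiSv}. Every normalised law invariant risk measure on $L^\Psi$ with the Fatou property is the restriction of such a $\bar\rho$ \cite{GLMX}. Each $\rho_k$, evaluated at the sample distribution, is a symmetric risk measure on $\Rr^N$, and it is coherent if $\rho$ is.

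Some cap $k$ on the scenarios is needed. Take for instance
$$
\rho(\xi)=\sup_{0<t\le1}\Big(t^{-1/2}\int_{1-t}^1q+(1-t^{1/2})\Er[\xi]\Big)
$$
and a law with $\Pr[\xi>x]=x^{-2}$ for $x\ge1$. Then $\bar\rho(\mu)\le4$. But $\rho(\mu_N)\ge N^{-1/2}\xi(\omega_N)$, which is almost surely unbounded. For bounded laws, estimators regularised in a similar way were shown to be consistent in \cite{K}.

\begin{theo}\label{li}
There is a sequence $k(N)\to\infty$, depending only on $\rho$, such that for every integrable law $\mu$ the sample distributions satisfy $\rho_{k(N)}(\mu_N)\to\bar\rho(\mu)$ almost surely.
\end{theo}
{\bf Proof. } Let $q_N$ be the quantile function of $\mu_N$. By Lemma \ref{transport} applied to $q$, we have $\delta_N=\Vert q_N-q\Vert_1\to0$ almost surely. Hence $\rho_k(\mu_N)\to\rho_k(\mu)$ for fixed $k$. This gives $\liminf\rho_{k(N)}(\mu_N)\ge\bar\rho(\mu)$ for any $k(N)\to\infty$. It remains to bound the upper limit when $\bar\rho(\mu)<\infty$. There are two cases.

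Suppose first that for some constant $C$ we have $\Vert h\Vert_\infty\le C(1+\alpha(h))$ for all $h\in\Dc$. Then any sequence $k(N)\to\infty$ will do. Choose $M$ with $C\int(q-M)^+\le1/2$. For $h\in\Dc$ with $\alpha(h)<\infty$ we have
$$
\int qh-\alpha(h)\le\bar\rho(\mu),\qquad\int qh-\alpha(h)\le M+1-\tfrac12(1+\alpha(h)).
$$
For large $N$, average these bounds with weights $1-\theta_N$ and $\theta_N=2C\delta_N$. Then add the inequality $\int(q_N-q)h\le C(1+\alpha(h))\delta_N$. The result is
$$
\bar\rho(\mu_N)\le(1-\theta_N)\bar\rho(\mu)+\theta_N(M+1),
$$
which gives the required upper limit.

In the other case there are $h_j\in\Dc$ with $\Vert h_j\Vert_\infty\ge4^j(1+\alpha(h_j))$ for $j\ge1$. The function
$$
g=\sum_{j\ge1}2^{-j}\frac{h_j}{1+\alpha(h_j)}
$$
is integrable, increasing and unbounded. As $q^-$ is decreasing and $h_j$ is increasing, $\int q^-h_j\le\int q^-$. Hence $\int q^+h_j\le\bar\rho(\mu)+\alpha(h_j)+\int q^-$. Summing over $j$ shows that $\int q^+g<\infty$ whenever $\bar\rho(\mu)<\infty$.

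Let $\Mc_n$ be the set of laws with $q\ge-n$ and $\int q^+g\le n$. It is uniformly integrable, because $\int_{1-t}^1q^+\le n/g(1-t)$ for small $t$. Writing $F,F_N$ for the distribution functions, we have for every $M>0$
$$
\delta_N=\int|F_N-F|\le2M\sup|F_N-F|+\int(|x|-M)^+\,d(\mu_N+\mu).
$$
Chung's law and the Dvoretzky--Kiefer--Wolfowitz inequality therefore give $N_1<N_2<\cdots$ such that
$$
\Pb\Big[\sup_{N\ge N_n}\delta_N>n^{-2}\Big]\le2^{-n}\qquad\text{for all laws in }\Mc_n .
$$
Put $k(N)=n$ for $N_n\le N<N_{n+1}$, and $k(N)=1$ for $N<N_1$. Then $k(N)\delta_N\to0$ almost surely for every law in $\bigcup_n\Mc_n$.

Now let $\bar\rho(\mu)<\infty$, and take an integer $b>0$ with $q(1/2)\ge-b$. The law with quantile function $q\vee(-b)$ lies in some $\Mc_n$. Its sample quantile functions are $q_N\vee(-b)$. Every $h\in\Dc$ is at most $2$ on $(0,1/2)$. So for $h\le k(N)$,
$$
\int q_Nh\le\int qh+2\int(q+b)^-+k(N)\Vert q_N\vee(-b)-q\vee(-b)\Vert_1 .
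$$
Subtract $\alpha(h)$ and take the supremum over $h$. Letting $N\to\infty$ and then $b\to\infty$ gives $\limsup\rho_{k(N)}(\mu_N)\le\bar\rho(\mu)$ almost surely.\qed

\end{document}
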